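# AN ELEMENTARY PROOF OF THE OPTIMALITY CONDITIONS FOR BILEVEL PROGRAMS UNDER THE WEAK MANGASARIAN-FROMOVITZ CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dempe and Zemkoho obtained Karush-Kuhn-Tucker type conditions for bilevel programs with smooth data and regular constraints under a weak Mangasarian-Fromovitz constraint qualification, assuming also a convex joint constraint set and an inner semicompact lower level solution map. We give a short proof of their theorem that uses no calmness criterion, no Lipschitz continuity of the optimal value function and no upper estimate of its subdifferential. A quadratic penalty yields one normal vector, the constraint qualification places it in the interior of the normal cone, and the multipliers follow by scaling. Neither convexity nor local optimality is used, and a single lower level solution suffices in the conclusion. We also show that the assumptions force the reference point to be an isolated feasible point.

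*Mathematics Subject Classification.* 90C26, 90C31, 90C46, 49J52.

*Key words and phrases.* Bilevel programming, optimal value function, constraint qualification, quadratic penalty, necessary optimality conditions.

## 1. INTRODUCTION

In an optimistic bilevel program, the *upper level* decision maker solves

$$\min F(x,y)\ \text{ s.t. }\ x\in X,\ y\in\Psi(x), \tag{1.1}$$

where $\Psi(x)$ collects the global minimizers of the *lower level* problem

$$\min_y f(x,y)\ \text{ s.t. }\ y\in K(x). \tag{1.2}$$

Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, and

$$X:=\{x\mid G(x)\le0,\ H(x)=0\},\qquad K(x):=\{y\mid g(x,y)\le0,\ h(x,y)=0\}.$$

The real-valued functions $F,f$ and the vector-valued functions $G,H,g,h$ are continuously differentiable. As in [1], the optimal value

$$\varphi(x):=\min\{f(x,y)\mid y\in K(x)\}$$

is a minimum, so it is understood to be attained when $K(x)\neq\emptyset$. Otherwise we put $\varphi(x):=+\infty$. With

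$$\Omega:=\{(x,y)\mid x\in X,\ y\in K(x)\},\qquad \mathcal G(x,y):=f(x,y)-\varphi(x),$$

problem (1.1) takes the form

$$\min F(x,y)\ \text{ s.t. }\ (x,y)\in\Omega,\ \mathcal G(x,y)\le0. \tag{1.3}$$

This *optimal value reformulation* goes back to Outrata [2]. Ye and Zhu [3] showed that it violates the nonsmooth Mangasarian-Fromovitz constraint qualification (MFCQ), and they derived Karush-Kuhn-Tucker (KKT) type conditions from partial calmness instead. Dempe, Dutta and Mordukhovich [4] combined partial calmness with inner semicontinuity of $\Psi$ to obtain conditions involving only one lower level solution.

Dempe and Zemkoho [1] proposed the following weak form of the MFCQ, abbreviated WMFCQ:

$$\partial\mathcal G(\bar x,\bar y)\cap\big(-\operatorname{bd}N_\Omega(\bar x,\bar y)\big)=\emptyset. \tag{1.4}$$

Here $\partial$ and $N$ are Mordukhovich's basic subdifferential and normal cone, and $\operatorname{bd}A:=\operatorname{cl}A\setminus\operatorname{int}A$. Their main result, [1, Theorem 3.5], gives KKT type conditions at a local solution satisfying (1.4). It assumes that $\Omega$ is convex, that $\Psi$ is inner semicompact and that the constraints of both levels are regular. Its proof has five ingredients:

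1. the calmness criterion of Henrion and Outrata [5] for regular semismooth sets;
2. the normal cone estimate under calmness of Henrion, Jourani and Outrata [6];
3. the Lipschitz continuity of $\varphi$ and an upper estimate of $\partial\varphi$, from Mordukhovich and Nam [7] and Mordukhovich [8];
4. the identity $\operatorname{co}\partial(-\varphi)=-\operatorname{co}\partial\varphi$, followed by Carathéodory's theorem;
5. the classical formula for the normal cone to a smooth constraint system.

A second route, through partial calmness [1, Theorems 4.9 and 4.10], replaces the second ingredient by exact penalization and keeps the others. We know of no simpler proof in the literature.

The closest later work known to us is that of Dempe, Dinh, Dutta and Pandit [9, Section 3.2]. For a convex problem without an upper level parameter, they remark that the WMFCQ, together with the failure of the MFCQ, puts the subdifferential in the interior of the negative normal cone. Their multiplier rule is nevertheless deduced from [1, Lemma 3.3], that is, from the first two ingredients.

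In the present paper, interiority itself supplies the multipliers. If $w$ is an interior point of the cone $N_\Omega(\bar x,\bar y)$, then $rw-\nabla F(\bar x,\bar y)$ belongs to this cone for all large $r$. For a suitable $w$, found by a quadratic penalty, this inclusion is already the desired KKT system. We thus prove [1, Theorem 3.5] in full while keeping only the last of the five ingredients. The argument also gives the one-solution form of the conditions in [4], without inner semicontinuity of $\Psi$.

Section 2 fixes the notation and recalls the classical normal cone formula. Section 3 contains the proof. Section 4, which the proof does not need, explains why local optimality plays no role and gives an example.

## 2. PRELIMINARIES

Norms are Euclidean. We write $z=(x,y)$, $\bar z=(\bar x,\bar y)$ and $c:=(g,h)$. By the definition of $\varphi$, we have $\mathcal G\ge0$ on $\operatorname{gph}K:=\{z\mid y\in K(x)\}$, with equality exactly when $y\in\Psi(x)$.

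Let $\vartheta$ be an extended-real-valued function that is finite at $z$. Its regular subdifferential $\widehat\partial\vartheta(z)$ consists of the vectors $v$ with

$$\vartheta(z')\ge\vartheta(z)+\langle v,z'-z\rangle+o(\|z'-z\|).$$

It is immediate that $-\nabla P(z)\in\widehat\partial\vartheta(z)$ whenever $P$ is differentiable and $z$ is a local minimizer of $\vartheta+P$. The basic subdifferential $\partial\vartheta(z)$ consists of all limits of vectors $v_j\in\widehat\partial\vartheta(z_j)$ with $z_j\to z$ and $\vartheta(z_j)\to\vartheta(z)$. This agrees with the epigraphical definition used in [1]; see [10, Theorem 8.9].

The map $\Psi$ is *inner semicompact* at $\bar x$ if, whenever $x_j\to\bar x$ and $\Psi(x_j)\neq\emptyset$, some sequence $y_j\in\Psi(x_j)$ has a convergent subsequence.

For $x\in X$ and $z\in\operatorname{gph}K$, define

$$
\begin{aligned}
U'(x)&:=\{(\lambda',\mu')\mid \lambda'\ge0,\ \lambda'^\top G(x)=0\},\\
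U(z)&:=\{u=(\lambda,\mu)\mid \lambda\ge0,\ \lambda^\top g(z)=0\},\\
\Lambda(z)&:=\{u\in U(z)\mid \nabla_yf(z)+\nabla_yc(z)^\top u=0\}.
\end{aligned}
$$

The first two sets are closed cones, and the third is the set of lower level Lagrange multipliers. The regularity conditions of [1] are the dual forms of the MFCQ for the two levels:

- *Upper level regularity* holds at $x$ if $\nabla G(x)^\top\lambda'+\nabla H(x)^\top\mu'\ne0$ for all nonzero $(\lambda',\mu')\in U'(x)$.
- *Lower level regularity* holds at $z$ if $\nabla_yc(z)^\top u\ne0$ for all nonzero $u\in U(z)$.

We measure lower level infeasibility by the residual

$$\rho(z):=\big(\max\{g(z),0\},\,h(z)\big),$$

where the maximum is taken componentwise. It vanishes exactly on $\operatorname{gph}K$. The function $\frac12\|\rho\|^2$ is continuously differentiable, with gradient $\nabla c^\top\rho$.

Suppose that lower level regularity holds at $\bar z$. The unit vectors of $U(\bar z)$ form a compact set and $\nabla_yc$ is continuous. Hence there are $\kappa>0$ and a neighborhood $V$ of $\bar z$ such that

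$$\|u\|\le\kappa\,\|\nabla_yc(z)^\top u\|\qquad\text{for all } z\in V,\ u\in U(\bar z). \tag{2.1}$$

We take $V$ so small that the components of $g$ that are negative at $\bar z$ remain negative on $V$. Then

$$\rho(z)\in U(\bar z)\ \text{ for } z\in V,\qquad U(z)\subseteq U(\bar z)\ \text{ for } z\in V\cap\operatorname{gph}K. \tag{2.2}$$

In particular, lower level regularity holds throughout $V\cap\operatorname{gph}K$.

Our proof quotes one classical result. If a set is defined by finitely many $C^1$ equations and inequalities satisfying the MFCQ at a point, then its basic normal cone there is the polar of its contingent cone. This normal cone consists of the linear combinations of the active constraint gradients, with nonnegative coefficients for the inequalities [10, Theorem 6.14]. For a convex set, this is the ordinary KKT theorem applied to linear objectives.

Upper level regularity at $\bar x$ and lower level regularity at $\bar z$ give the MFCQ for the system defining $\Omega$. Indeed, if such a combination of gradients vanishes, its $y$-component forces $u=0$, and its $x$-component then forces $(\lambda',\mu')=0$. Under these two conditions, therefore,

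$$N_\Omega(\bar z)=\Big\{\nabla c(\bar z)^\top u+\big(\nabla G(\bar x)^\top\lambda'+\nabla H(\bar x)^\top\mu',\,0\big)\ \Big|\ u\in U(\bar z),\ (\lambda',\mu')\in U'(\bar x)\Big\}. \tag{2.3}$$

This formula involves neither $\varphi$ nor the WMFCQ.

## 3. AN ELEMENTARY APPROACH TO OPTIMALITY

Every lower level solution minimizes $\mathcal G$ over $\operatorname{gph}K$. This is the known reason why the MFCQ fails for (1.3); see [3] and [1, Theorem 3.1]. We use the same fact to select a lower level multiplier, by the penalty method of McShane [11].

**Lemma 3.1.** *Let $\bar y\in\Psi(\bar x)$. Assume that lower level regularity holds at $\bar z$ and that $\varphi$ is upper semicontinuous on a neighborhood of $\bar x$. Then there is $\bar u\in\Lambda(\bar z)$ such that*

$$-\nabla c(\bar z)^\top\bar u\in\partial\mathcal G(\bar z).$$

*Proof.* Since $\mathcal G(\bar z)=0$, we can choose a closed ball $B\subseteq V$ centered at $\bar z$ on which $\mathcal G$ is lower semicontinuous and $\mathcal G\ge-1$. For $j=1,2,\dots$, let $z_j=(x_j,y_j)$ minimize $\mathcal G+\frac j2\|\rho\|^2+\frac12\|\cdot-\bar z\|^2$ over $B$. Comparison with $\bar z$ gives

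$$\mathcal G(z_j)+\tfrac j2\|\rho(z_j)\|^2+\tfrac12\|z_j-\bar z\|^2\le0. \tag{3.1}$$

Thus $\|\rho(z_j)\|^2\le2/j$, so every cluster point $z^*$ of $(z_j)$ lies in $\operatorname{gph}K$ and satisfies $\mathcal G(z^*)\ge0$. By (3.1) and lower semicontinuity, it also satisfies $\mathcal G(z^*)+\frac12\|z^*-\bar z\|^2\le0$. Hence $z_j\to\bar z$. As $\mathcal G(z_j)\le0$, lower semicontinuity also gives $\mathcal G(z_j)\to0$.

Put $u_j:=j\rho(z_j)$, which belongs to $U(\bar z)$ by (2.2). For large $j$, the minimizer $z_j$ is interior to $B$, so

$$-\nabla c(z_j)^\top u_j-(z_j-\bar z)\in\widehat\partial\mathcal G(z_j). \tag{3.2}$$

Since $\varphi$ does not depend on $y$, we may also differentiate the minimized function with respect to $y$:

$$\nabla_yf(z_j)+\nabla_yc(z_j)^\top u_j+(y_j-\bar y)=0. \tag{3.3}$$

By (3.3) and (2.1), the sequence $(u_j)$ is bounded. Let $\bar u\in U(\bar z)$ be a cluster point. Passing to the limit in (3.3) gives $\bar u\in\Lambda(\bar z)$, and passing to the limit in (3.2) gives the asserted inclusion. $\square$

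The next lemma checks that the hypotheses of [1] supply the required semicontinuity. It is a standard stability fact; compare Robinson [12] and Gauvin and Dubeau [13]. We include a direct proof, which minimizes the residual in the manner of Ioffe [14].

**Lemma 3.2.** *Assume that $\Psi(\bar x)\ne\emptyset$, that $\Psi$ is inner semicompact at $\bar x$, and that lower level regularity holds at $(\bar x,y)$ for all $y\in\Psi(\bar x)$. Then $\varphi$ is upper semicontinuous on a neighborhood of $\bar x$.*

*Proof.* Let $R$ be the set of all $x$ such that lower level regularity holds at $(x,y)$ for some $y\in\Psi(x)$.

We first show that $\varphi$ is upper semicontinuous at each $x\in R$. Fix a corresponding $y$, and let $x_j\to x$. Let $y_j$ minimize the continuous coercive function $\|\rho(x_j,\cdot)\|+\|\cdot-y\|^2$ over $\mathbb R^m$. Then $\|y_j-y\|^2\le\|\rho(x_j,y)\|\to0$. If $\rho(x_j,y_j)\neq0$, the minimized function is differentiable at $y_j$, and

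$$\nabla_yc(x_j,y_j)^\top\frac{\rho(x_j,y_j)}{\|\rho(x_j,y_j)\|}=-2(y_j-y).$$

For large $j$ this is impossible, since (2.1) and (2.2), applied at $(x,y)$, would give $1\le2\kappa\|y_j-y\|$. Hence $y_j\in K(x_j)$ for large $j$, and

$$\limsup\varphi(x_j)\le\lim f(x_j,y_j)=\varphi(x).$$

It remains to show that $R$ is a neighborhood of $\bar x$. Suppose that $x_j\to\bar x$ with $x_j\notin R$. Since $\bar x\in R$, we have $\limsup\varphi(x_j)\le\varphi(\bar x)<\infty$, so $\Psi(x_j)\neq\emptyset$ for large $j$. Along a subsequence, inner semicompactness gives $y_j\in\Psi(x_j)$ converging to some $y$. Then $y\in K(\bar x)$ and $f(\bar x,y)=\lim\varphi(x_j)\le\varphi(\bar x)$, so $y\in\Psi(\bar x)$. Lower level regularity therefore holds at $(\bar x,y)$, and hence at $(x_j,y_j)$ for large $j$. This contradicts $x_j\notin R$. $\square$

We can now derive the multiplier rule.

**Theorem 3.3.** *Let $\bar z$ be a feasible point of (1.3) at which the WMFCQ and lower level regularity hold. Assume that upper level regularity holds at $\bar x$ and that $\varphi$ is upper semicontinuous on a neighborhood of $\bar x$. Then there is $\bar u\in\Lambda(\bar z)$ such that, for every sufficiently large $r>0$, there are $u\in U(\bar z)$ and $(\lambda',\mu')\in U'(\bar x)$ with*

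$$\nabla F(\bar z)+\nabla c(\bar z)^\top(u-r\bar u)+\big(\nabla G(\bar x)^\top\lambda'+\nabla H(\bar x)^\top\mu',\,0\big)=0. \tag{3.4}$$

*Proof.* Take $\bar u$ from Lemma 3.1 and put $w:=\nabla c(\bar z)^\top\bar u$. Then $-w\in\partial\mathcal G(\bar z)$, and $w\in N_\Omega(\bar z)$ by (2.3). The WMFCQ excludes $w\in\operatorname{bd}N_\Omega(\bar z)$, so $w\in\operatorname{int}N_\Omega(\bar z)$. For all large $r$ we thus have $w-r^{-1}\nabla F(\bar z)\in N_\Omega(\bar z)$. Since this set is a cone,

$$rw-\nabla F(\bar z)\in N_\Omega(\bar z).$$

Writing this vector in the form (2.3) gives (3.4). $\square$

The theorem of Dempe and Zemkoho follows by separating the components of (3.4).

**Theorem 3.4** ([1, Theorem 3.5]). *Let $\bar z=(\bar x,\bar y)$ be a local solution of (1.3) satisfying the WMFCQ. Suppose that $\Omega$ is convex, that $\Psi$ is inner semicompact at $\bar x$, that upper level regularity holds at $\bar x$, and that lower level regularity holds at $(\bar x,y)$ for every $y\in\Psi(\bar x)$.*

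*Then there are $r\ge0$, multipliers $\lambda,\mu,\lambda',\mu'$ and, for $s=1,\dots,n+1$, points $y_s\in\Psi(\bar x)$, multipliers $\lambda_s,\mu_s$ and weights $\eta_s\ge0$ with $\sum_s\eta_s=1$, such that*

$$
\begin{aligned}
&\nabla_xF(\bar z)+r\nabla_xf(\bar z)+\nabla_xg(\bar z)^\top\lambda+\nabla_xh(\bar z)^\top\mu+\nabla G(\bar x)^\top\lambda'+\nabla H(\bar x)^\top\mu'\\
&\qquad-r\sum_{s=1}^{n+1}\eta_s\Big(\nabla_xf(\bar x,y_s)+\nabla_xg(\bar x,y_s)^\top\lambda_s+\nabla_xh(\bar x,y_s)^\top\mu_s\Big)=0,
\end{aligned}\tag{3.5}
$$

$$\nabla_yF(\bar z)+r\nabla_yf(\bar z)+\nabla_yg(\bar z)^\top\lambda+\nabla_yh(\bar z)^\top\mu=0, \tag{3.6}$$

$$\nabla_yf(\bar x,y_s)+\nabla_yg(\bar x,y_s)^\top\lambda_s+\nabla_yh(\bar x,y_s)^\top\mu_s=0, \tag{3.7}$$

$$\lambda_s\ge0,\quad\lambda_s^\top g(\bar x,y_s)=0, \tag{3.8}$$

$$\lambda\ge0,\quad\lambda^\top g(\bar z)=0,\qquad\lambda'\ge0,\quad\lambda'^\top G(\bar x)=0. \tag{3.9}$$

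*Proof.* By Lemma 3.2, Theorem 3.3 applies. Take $\bar u,r,u,\lambda',\mu'$ from it, and set

$$(\lambda,\mu):=u,\qquad y_s:=\bar y,\qquad(\lambda_s,\mu_s):=\bar u,\qquad\eta_s:=\frac1{n+1}.$$

Conditions (3.7) and (3.8) say that $\bar u\in\Lambda(\bar z)$. Condition (3.9) says that $u\in U(\bar z)$ and $(\lambda',\mu')\in U'(\bar x)$. In (3.5) the terms containing $\nabla_xf$ cancel, leaving the $x$-component of (3.4). Finally, (3.6) is the $y$-component of (3.4), because $-\nabla_yc(\bar z)^\top\bar u=\nabla_yf(\bar z)$. $\square$

**Remark 3.5.** The proof does not use the convexity of $\Omega$, and it needs only feasibility of $\bar z$ in place of local optimality. It shows that all the $y_s$ may be taken equal to $\bar y$, and that every sufficiently large $r$ is admissible.

Inner semicompactness, regularity at the other points of $\Psi(\bar x)$ and attainment of the minimum for $x\neq\bar x$ enter only in Lemma 3.2. Their sole purpose is to make $\mathcal G$ lower semicontinuous near $\bar z$, a property that the definition of the subdifferential in [1] already presupposes.

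## 4. THE FEASIBLE SET UNDER THE WMFCQ

Theorem 3.3 yields multipliers for every smooth objective $F$. The following result explains this: under its assumptions, $\bar z$ is a local solution for every $F$. For convex data this reflects the familiar fact that a subgradient interior to the negative normal cone produces a sharp minimum; see Henrion and Jourani [15] for boundary conditions in that setting. Here neither $\mathcal G$ nor $\Omega$ needs to be convex.

**Theorem 4.1.** *Under the assumptions of Theorem 3.3, and in particular under those of Theorem 3.4, the point $\bar z$ is isolated in the feasible set of (1.3).*

*Proof.* Suppose that feasible points $z_j\ne\bar z$ converge to $\bar z$. We may assume that $(z_j-\bar z)/\|z_j-\bar z\|\to d$. Then $d$ is a unit vector in the contingent cone to $\Omega$ at $\bar z$.

For large $j$, Lemma 3.1 applies at $z_j$. Together with (2.2), it gives $u_j\in\Lambda(z_j)\subseteq U(\bar z)$ with $-\nabla c(z_j)^\top u_j\in\partial\mathcal G(z_j)$. By (2.1), $\|u_j\|\le\kappa\|\nabla_yf(z_j)\|$, so we may assume that $u_j\to u\in U(\bar z)$.

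Put $w:=\nabla c(\bar z)^\top u$, which lies in $N_\Omega(\bar z)$ by (2.3). Since $\mathcal G(z_j)=0=\mathcal G(\bar z)$, a diagonal sequence in the definition of $\partial\mathcal G$ shows that $-w\in\partial\mathcal G(\bar z)$. The WMFCQ then gives $w\in\operatorname{int}N_\Omega(\bar z)$, so $w+\varepsilon d\in N_\Omega(\bar z)$ for some $\varepsilon>0$. As $N_\Omega(\bar z)$ is polar to the contingent cone, $\langle w,d\rangle\le-\varepsilon$.

On the other hand, $u_j\in U(z_j)\cap U(\bar z)$ implies $u_j^\top c(z_j)=u_j^\top c(\bar z)=0$. Therefore

$$\langle w,d\rangle=\lim_{j\to\infty}u_j^\top\,\frac{c(z_j)-c(\bar z)}{\|z_j-\bar z\|}=0,$$

a contradiction. $\square$

The assumptions can nevertheless hold with $X=\mathbb R^n$. The next example shows this, and it also shows that $\bar u$ in Theorem 3.3 cannot be an arbitrary lower level multiplier.

**Example 4.2.** Let $X:=\mathbb R$ and

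$$F(x,y):=-x,\qquad f(x,y):=y(1-y),\qquad g(x,y):=(x-y,\,-x-y,\,y-1).$$

Then $\Omega$ is the triangle $\{(x,y)\mid |x|\le y\le1\}$ and $\varphi=0$ on $[-1,1]$. The feasible set of (1.3) is $([-1,1]\times\{1\})\cup\{(0,0)\}$. At $\bar z=(0,0)$ we have

$$\partial\mathcal G(\bar z)=\{(0,1)\},\qquad N_\Omega(\bar z)=\{(a,b)\mid b\le-|a|\},$$

so the WMFCQ holds. The map $\Psi$ is uniformly bounded, and lower level regularity holds at $(0,y)$ for both $y\in\Psi(0)=\{0,1\}$. Thus all the assumptions of Theorem 3.4 are satisfied.

Here $\Lambda(\bar z)=\{(t,1-t,0)\mid0\le t\le1\}$. For $\bar u=(t,1-t,0)$ and $u=(\alpha,\beta,0)$, equation (3.4) reads

$$\alpha-\beta=1+r(2t-1),\qquad\alpha+\beta=r.$$

Lemma 3.1 selects $t=1/2$, and a solution with $\alpha,\beta\ge0$ then exists exactly when $r\ge1$. For $t=1$ the equations give $\beta=-1/2$, whatever the value of $r$.

## 5. CONCLUSION

The optimality conditions of [1, Theorem 3.5] follow from a penalty argument, a semicontinuity check and the classical description of normals to a smooth constraint system. The WMFCQ is used once, to place a single vector in the interior of the normal cone.

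The same argument shows the limits of this constraint qualification. When the data are smooth, both levels are regular and $\varphi$ is locally upper semicontinuous, the WMFCQ can hold only at isolated feasible points. At other points in this setting, a different condition, such as partial calmness, is needed.

## REFERENCES

1. Dempe, S., Zemkoho, A.B.: The generalized Mangasarian-Fromowitz constraint qualification and optimality conditions for bilevel programs. J. Optim. Theory Appl. 148, 46–68 (2011). Statement numbers refer to the version dated December 15, 2010
2. Outrata, J.V.: On the numerical solution of a class of Stackelberg problems. Z. Oper. Res. 34, 255–277 (1990)
3. Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization 33, 9–27 (1995)
4. Dempe, S., Dutta, J., Mordukhovich, B.S.: New necessary optimality conditions in optimistic bilevel programming. Optimization 56, 577–604 (2007)
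5. Henrion, R., Outrata, J.: A subdifferential condition for calmness of multifunctions. J. Math. Anal. Appl. 258, 110–130 (2001)
6. Henrion, R., Jourani, A., Outrata, J.: On the calmness of a class of multifunctions. SIAM J. Optim. 13, 603–618 (2002)
7. Mordukhovich, B.S., Nam, N.M.: Variational stability and marginal functions via generalized differentiation. Math. Oper. Res. 30, 800–816 (2005)
8. Mordukhovich, B.S.: Variational analysis and generalized differentiation, I and II. Springer, Berlin (2006)
9. Dempe, S., Dinh, N., Dutta, J., Pandit, T.: Simple bilevel programming and extensions, Part I: Theory. arXiv:1912.06376 (2019)
10. Rockafellar, R.T., Wets, R.J.-B.: Variational analysis. Springer, Berlin (1998)
11. McShane, E.J.: The Lagrange multiplier rule. Am. Math. Mon. 80, 922–925 (1973)
12. Robinson, S.M.: Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. 13, 497–513 (1976)
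13. Gauvin, J., Dubeau, F.: Differential properties of the marginal function in mathematical programming. Math. Program. Study 19, 101–119 (1982)
14. Ioffe, A.D.: Regular points of Lipschitz functions. Trans. Am. Math. Soc. 251, 61–69 (1979)
15. Henrion, R., Jourani, A.: Subdifferential conditions for calmness of convex constraints. SIAM J. Optim. 13, 520–534 (2002)
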